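# Every Continuous Monotone Mapping in $\mathbb R^d$ Is Smooth Relative to a Legendre Function, with a Strong Convergence Theorem for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every continuous monotone mapping $\psi$ on a closed convex subset of $\mathbb R^d$ admits a continuously differentiable Legendre function $f$ such that $\nabla f-\psi$ is strongly monotone. Likewise, a maximal monotone operator on $\mathbb R^d$ is dominated, in the interior of its domain, by a convex function which is differentiable exactly where the operator is single-valued. If $\psi$ is locally $\alpha$-Hölder, $0<\alpha<1$, then $\nabla f$ can be taken locally $\beta$-Hölder for all $\beta<\alpha$. For $d\ge2$, the exponent $\beta=\alpha$ is in general impossible. As an application, we study a shrinking projection method which evaluates $\psi$ explicitly with unit step size. In a reflexive Banach space, under the usual assumptions on the Bregman functions and the data, it converges strongly for all generalized mixed equilibrium and fixed point problems with the given $\psi$ if and only if $\nabla f-\psi$ is strictly monotone. In finite dimensions a suitable $f$ therefore always exists.

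**MSC:** 47H05; 26B25; 47J25

**Keywords:** monotone mappings; Legendre functions; relative smoothness; generalized mixed equilibrium problems

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Given $g:C\times C\to\mathbb R$, $\phi:C\to\mathbb R$ and $\psi:C\to E^*$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$g(x,y)+\langle\psi(x),y-x\rangle+\phi(y)-\phi(x)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $GMEP(g,\phi,\psi)$ for its solution set. The case $g=\phi=0$ is the variational inequality, and the case $\psi=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [1].

In 1967, Bregman [2] proposed to replace the norm by a distance $D_f$ built from a convex function $f$. In 2010, Reich and Sabach [3] developed the corresponding resolvents of bifunctions in reflexive spaces. In 2023, following Darvish [4], Jantakarn and Kaewcharoen [5] treated (1.1) for a mapping $\psi$ which is only continuous and monotone. In the form used in [5, (3.27)], their resolvent $z=Res^f_{g,\phi,\psi}(x)$ is the point of $C$ satisfying

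$$g(z,y)+\phi(y)-\phi(z)+\langle\psi(x)+\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

They combined it with a mapping $T$ in a shrinking projection method (see [6]):

$$\begin{cases}u_n=Res^f_{g,\phi,\psi}(T^nx_n),\\ Y_n=\{z\in C:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ x_{n+1}=proj^f_{Y_1\cap\dots\cap Y_n}(x_1).\end{cases} \tag{1.3}$$

In (1.2), $\psi$ is evaluated at the old point $x$. This is an explicit step of unit size, taken with no Lipschitz condition and no line search. It cannot work as it stands: for a rotation, $Y_1$ excludes the solution whatever $f$ is (Example 4.1). We ask whether the step can be saved by changing the sets $Y_n$ and adapting $f$ to $\psi$.

For gradients, the appropriate condition on $f$ is the relative smoothness of Bauschke, Bolte and Teboulle [7] and of Lu, Freund and Nesterov [8]. With constant one, it says that

$$\nabla f-\psi\quad\text{is monotone.} \tag{1.4}$$

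For any monotone $\psi$, we say that $\psi$ is *smooth relative to* $f$ if (1.4) holds. Bùi and Combettes [9] and, independently, Giselsson [10] showed how an auxiliary strictly monotone operator such as $\nabla f-\psi$ turns an explicit step into a separating half-space. Other conditions relating an operator to a reference geometry appear in [11–13]. In all these works the compatibility of the operator with the geometry is a hypothesis.

If $\psi$ is a gradient, its potential satisfies (1.4). A general monotone mapping has no potential, and Asplund's decomposition [14] finds a subdifferential below the operator, whereas (1.4) requires one above it. Moreover, $f$ has to be differentiable, since the method may stall at a corner of $f$ (Example 4.2). Differentiability does not follow from any general smoothing principle. Indeed, Pavlica [15] found a $C^1$ function on $\mathbb R^2$ which is a difference of convex functions, but not of convex $C^1$ functions. Its gradient is a continuous, nonmonotone mapping which satisfies (1.4) for a nonsmooth convex $f$ and for no smooth one.

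In this paper we prove that, in finite dimensions, *every continuous monotone mapping is smooth relative to a Legendre function* (Corollary 3.2). This follows from Theorem 3.1, which dominates a set-valued monotone operator without creating any new singular point. The theorem also preserves Hölder regularity up to an arbitrarily small loss in the exponent, and Proposition 4.4 shows that some loss is unavoidable for $d\ge2$. The main idea is to dominate infinitely many copies of the operator at once, near the diagonal, by one convex function whose partial gradients almost agree. Averaging in all variables but one then smooths the remaining variable as well.

We also show, in reflexive Banach spaces, that the strict form of (1.4) is necessary and sufficient for a corrected version of (1.3) to converge (Theorem 3.5). The existence of $f$ is proved only in finite dimensions. The proof uses compactness, and it gives neither a formula for $f$ nor a rate of convergence.

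## 2. Preliminaries

The Euclidean norm is denoted by $|\cdot|$. An operator $A$ is monotone if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. We write $\operatorname{Sing}(A)$ for the set of points at which $A$ has more than one value.

**Definition 2.1.** Let $A$ be monotone with nonempty values on a convex set $C\subset\mathbb R^d$. A convex function $f$ *dominates* $A$ on $C$ if, whenever $x,x+v\in C$ and $a(s)\in A(x+sv)$, the function

$$t\mapsto f(x+tv)-\int_0^t\langle a(s),v\rangle\,ds$$

is convex on $[0,1]$.

The integrand is nondecreasing, and outside a countable set it does not depend on the selection $a$. If $A=\psi$ is continuous and $f$ is of class $C^1$, domination is the same as (1.4).

**Definition 2.2.** A function $f:E\to\mathbb R$ is *admissible* if it is Legendre in the sense of [16], satisfies $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We put

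$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$

and write $proj^f_Z(x)$ for the minimizer of $D_f(\cdot,x)$ over $Z$.

These are the assumptions on $f$ in [5]. Every strongly convex $C^1$ function on $\mathbb R^d$ is admissible.

**Lemma 2.3.** [3, 16, 17] *Let $f$ be admissible.*

1. *$\nabla f$ is continuous, bounded on bounded sets, and onto $E^*$.*
2. *If $\{D_f(x_n,x)\}$ or $\{D_f(x,x_n)\}$ is bounded, then so is $\{x_n\}$.*
3. *If $\{x_n\}$ is bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*
4. *If $Z$ is nonempty, closed and convex, then $z=proj^f_Z(x)$ exists, is unique, and satisfies $D_f(y,z)+D_f(z,x)\le D_f(y,x)$ for $y\in Z$.*

**Definition 2.4.** A mapping $T:C\to C$ is *closed* if its graph is closed. It is *Bregman totally quasi-asymptotically nonexpansive* with respect to an admissible $h$ if its fixed point set $F(T)$ is nonempty and

$$D_h(p,T^nx)\le D_h(p,x)+v_n\zeta(D_h(p,x))+\mu_n,\quad\forall n\ge1,\ x\in C,\ p\in F(T).$$

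Here $v_n,\mu_n\ge0$ tend to $0$, and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$.

We use the following conditions on $g$:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\to0^+}g(x+t(z-x),y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.5.** [3] *If $f$ is admissible and $g$ satisfies (C1)–(C4), then for each $b\in E^*$ there is a unique $z\in C$ with $g(z,y)+\langle\nabla f(z)-b,y-z\rangle\ge0$ for all $y\in C$.*

If $\phi$ is convex and lower semicontinuous, then $g(x,y)+\phi(y)-\phi(x)$ again satisfies (C1)–(C4). Hence (1.2) defines a single-valued mapping of $C$ into $C$.

**Lemma 2.6.** [18, Chapter 21] *Let $K$ be a compact convex subset of a Euclidean space $H$. Every nonempty monotone subset of $H\times K$ has a maximal monotone extension with range in $K$.*

**Lemma 2.7.** *Let $Q\subset H$ be compact and convex with nonempty interior, let $\Psi:H\to H$ be smooth, Lipschitz and monotone, and let $\tau>0$. There is $w\in C(Q)\cap C^2(\operatorname{int}Q)$ with $w\le0$ and*

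$$\operatorname{div}\big(\Psi(\nabla w)+\tau\nabla w\big)=1\ \text{ in }\operatorname{int}Q,\qquad w=0\ \text{ on }\partial Q. \tag{2.1}$$

*Proof.* We use standard elliptic theory [19, Chapter 8]. Put $\mathcal A=\Psi+\tau I$. The Browder–Minty theorem gives a weak solution in $H_0^1$. It also solves the linear equation with the bounded, uniformly elliptic coefficient matrix $\int_0^1D\mathcal A(s\nabla w)\,ds$. Hence $w\le0$ by the weak maximum principle, and $w\in C(Q)$ by the exterior cone condition. By difference quotients, each partial derivative $w_k$ solves $\operatorname{div}(D\mathcal A(\nabla w)\nabla w_k)=0$ locally. The De Giorgi–Nash and Schauder estimates then give $w\in C^2(\operatorname{int}Q)$. ∎

The next lemma applies the Legendre transform to (2.1). Its contact argument is related to those of Aleksandrov (see [19, Chapter 9]) and of Alvarez, Lasry and Lions [20]. The resulting trace relation is a real analogue of the $J$-equation [21].

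**Lemma 2.8.** *Let $K,Q$ be compact convex subsets of a Euclidean space $H$. Suppose that some $\chi\in C_c^\infty(\operatorname{int}Q)$ satisfies*

$$c_0:=\int\chi-\int\max_{a\in K}|\langle a,\nabla\chi\rangle|>0. \tag{2.2}$$

*Then for every nonempty monotone set $M\subset H\times K$ there are a convex function $F:H\to\mathbb R$ and a mapping $p:M\to Q$ such that:*

1. *$F(0)=0$ and $F(y)-F(x)\le\max_{q\in Q}\langle q,y-x\rangle$ for all $x,y\in H$;*
2. *$p(x,a)\in\partial F(x)$ for all $(x,a)\in M$;*
3. *$\langle p(x,a)-p(y,b),x-y\rangle\ge\langle a-b,x-y\rangle$ for all $(x,a),(y,b)\in M$.*

*Proof.* First let $\Psi:H\to K$ be smooth, Lipschitz and monotone, and let $w$ solve (2.1). Testing with $\chi$ gives

$$\int\chi=-\int\langle\Psi(\nabla w),\nabla\chi\rangle+\tau\int w\,\Delta\chi .$$

Thus $-\min w\ge c_0/(\tau\|\Delta\chi\|_1)$. Define

$$F_\tau(x)=\max_{q\in Q}\big(\langle x,q\rangle-w(q)\big),\qquad R_\tau=\frac{c_0}{\tau\|\Delta\chi\|_1\operatorname{diam}Q}.$$

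The function $F_\tau$ is convex, and its subgradients lie in $Q$.

If $|x|<R_\tau$, the maximum is attained at an interior point $q$, because $w=0$ on $\partial Q$. There $\nabla w(q)=x$ and $W:=D^2w(q)\ge0$. Let $S$ be the symmetric part of $D\Psi(x)+\tau I$. Equation (2.1) says that $\operatorname{tr}(SW)=1$. Hence $S^{1/2}WS^{1/2}\le I$, that is, $SWS\le S$. Using the competitor $q+tSv$, we get

$$F_\tau(x+tv)\ge F_\tau(x)+t\langle q,v\rangle+\tfrac12t^2\langle Sv,v\rangle+o(t^2).$$

So, on segments in the ball $|x|<R_\tau$, the continuous function

$$t\mapsto F_\tau(x+tv)-\int_0^t\langle\Psi(x+sv),v\rangle\,ds$$

has lower symmetric second derivative at least $\tau|v|^2$ everywhere. It is therefore convex. Comparing its one-sided derivatives at the endpoints gives

$$\langle p-p',x-x'\rangle\ge\langle\Psi(x)-\Psi(x'),x-x'\rangle \tag{2.3}$$

whenever $|x|,|x'|<R_\tau$, $p\in\partial F_\tau(x)$ and $p'\in\partial F_\tau(x')$.

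Now extend $M$ by Lemma 2.6. The Yosida approximation of index $1/k$ of the extension is monotone, $k$-Lipschitz and $K$-valued, and it maps $x+a/k$ to $a$ for $(x,a)\in M$. Mollifying it at radius $k^{-2}$ gives a mapping $\Psi_k$ as above with $|\Psi_k(x+a/k)-a|\le1/k$.

Let $F_k$ be the function constructed from $\Psi_k$ with $\tau=1/k$, normalized by $F_k(0)=0$. Choose $p_k(x,a)\in\partial F_k(x+a/k)$. Let $F$ and $p$ be the pointwise limits along a free ultrafilter. The functions $F_k$ are uniformly Lipschitz, so (1) and (2) hold. Finally, (3) follows from (2.3), since $R_{1/k}\to\infty$. ∎

## 3. Main Results

We first construct the dominating function, and then apply it to problem (1.1).

**Theorem 3.1.** *Let $U\subset\mathbb R^d$ be open and convex, and let $C\subset U$ be convex, closed in $U$, and have nonempty interior. Let $A$ be a monotone operator with nonempty values on $C$, whose graph over each compact subset of $C$ is compact. Then there is a convex function $f:U\to\mathbb R$ such that:*

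1. *$f$ dominates $A$ on $C$;*
2. *$f$ is differentiable at every point of $U\setminus\operatorname{Sing}(A)$.*

*If $A$ is single-valued and $\alpha$-Hölder on compact subsets of $C$, where $0<\alpha<1$, then $f$ can be chosen so that, in addition, $\nabla f$ is locally $\beta$-Hölder on $U$ for every $\beta<\alpha$.*

*Proof.* The proof has six steps. In Steps 1–5 we assume that $U=\mathbb R^d$ and that $C$ is compact, of diameter $D$. After a translation, $C$ contains a closed ball $\mathbb B$ centered at $0$.

**Step 1: We construct shifts along which $A$ changes little.** We shall choose numbers $\varepsilon_j>0$ and functions $\delta_j:\mathbb R^d\to[0,1]$, $j\ge1$, and put

$$X_j(x,\theta)=x+\delta_j(x)(\theta-x),\qquad\theta\in\mathbb B .$$

Note that $X_j(x,\theta)\in C$ for $x\in C$. We require:

- (a) if $x\in C$, $a\in Ax$ and $\theta\in\mathbb B$, then some $a'\in A(X_j(x,\theta))$ satisfies $|a'-a|\le\varepsilon_j$;
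- (b) $X_j(\cdot,\theta)$ is of class $C^2$, with first and second derivatives of norm at most $2$;
- (c) $\delta_j(x)>0$ for every $x\notin\operatorname{Sing}(A)$.

In the Hölder case, take $\delta_j\equiv2^{-j}$, and let $\varepsilon_j$ be a suitable constant multiple of $2^{-\alpha j}$.

In the general case, take $\varepsilon_j=2^{-j}$. The set $S_j=\{x\in C:\operatorname{diam}Ax\ge\varepsilon_j\}$ is compact. Since the graph of $A$ is compact, $\mathbb R^d\setminus S_j$ is the union of countably many open balls $B(z_i,\eta_i)$, $i\ge1$, such that $\eta_i\le1$ and $A(C\cap B(z_i,2\eta_i))$ is empty or has diameter less than $\varepsilon_j$.

Choose smooth functions $b_i\ge0$ which are positive exactly on $B(z_i,\eta_i)$. Scale them so that $b_i\le2^{-i-1}\min\{1,\eta_i/D\}$, and so that the first two derivatives of $x\mapsto b_i(x)(\theta-x)$ have norm at most $2^{-i}$ for $\theta\in\mathbb B$. Put $\delta_j=\sum_ib_i$. Then (b) and (c) hold.

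If $x\in S_j$, then $X_j(x,\theta)=x$ and (a) is trivial. If $x\in C\setminus S_j$, then $D\delta_j(x)<\eta_i$ for some $i$ with $x\in B(z_i,\eta_i)$. Both $x$ and $X_j(x,\theta)$ then lie in $B(z_i,2\eta_i)$, which gives (a).

**Step 2: We dominate infinitely many copies of $A$ at once.** Let $\varepsilon_0>0$ bound the norms of the values of $A$. Put

$$\lambda_0=1,\qquad\lambda_j=j^{-2}\ (j\ge1),\qquad r_j=8d\,\varepsilon_j/\lambda_j\ (j\ge0).$$

Then $\sum_j\lambda_j<3$ and $r_j\to0$. Let $\mathbb X$ be the Banach space of sequences $V=(v_j)_{j\ge0}$ in $\mathbb R^d$ with $\|V\|=\sum_j\lambda_j|v_j|<\infty$. Bounded sequences $P$ act on it by $\langle P,V\rangle=\sum_j\lambda_j\langle p_j,v_j\rangle$. Define

$$\mathcal N(V)=r_0\Big|\sum_{j\ge0}\lambda_jv_j\Big|+\sum_{j\ge1}r_j\lambda_j|v_j| .$$

Thus $\mathcal N(V)\le L\|V\|$, where $L=r_0+\sup_{j\ge1}r_j$.

Call a pair of sequences $(X,a)$ *compatible* if $x_j\in C$, $a_j\in Ax_j$ and $|a_j-a_0|\le\varepsilon_j$ for all $j$. We claim that there are a convex function $F:\mathbb X\to\mathbb R$ and, for each compatible pair, a subgradient $P(X,a)\in\partial F(X)$, such that

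$$|F(X+V)-F(X)|\le\mathcal N(V),\quad\forall X,V\in\mathbb X, \tag{3.1}$$

$$\langle P(X,a)-P(X',a'),X-X'\rangle\ge\langle a_0-a_0',x_0-x_0'\rangle. \tag{3.2}$$

Fix $n$, and give $H=(\mathbb R^d)^{n+1}$ the inner product with weights $\lambda_0,\dots,\lambda_n$. Put

$$K=\{a:|a_0|\le\varepsilon_0,\ |a_j-a_0|\le\varepsilon_j\text{ for }1\le j\le n\},$$

and define $Q$ in the same way with $r_j$ in place of $\varepsilon_j$. The truncations of the compatible pairs form a monotone subset of $H\times K$.

Mollifying normalized indicator functions of balls, we find smooth probability densities $\chi_j$ with compact support in $B(0,r_j)$ and $\int|\nabla\chi_j|\le2d/r_j$. Let

$$\chi(p)=\chi_0(p_0)\prod_{j=1}^n\chi_j(p_j-p_0).$$

The quantity $\langle a,\nabla\chi\rangle$ is the derivative of $\chi$ in the direction $a$. Hence

$$\int\max_{a\in K}|\langle a,\nabla\chi\rangle|\le\sum_{j=0}^n\frac{2d\,\varepsilon_j}{r_j}<\frac34<1=\int\chi .$$

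So Lemma 2.8 applies for every $n$, with the same radii $r_j$. It gives a function $F_n$, which we regard as a function on $\mathbb X$. It also gives subgradients $P_n(X,a)$, which we extend by zeros and whose entries have norm at most $L$. The support function of $Q$ is the $n$-th truncation of $\mathcal N$.

Take limits along a free ultrafilter, pointwise for $F_n$ and coordinatewise for $P_n$. Pairings with elements of $\mathbb X$ converge, because the sequences $P_n$ are uniformly bounded. We obtain (3.1), and also (3.2) with $\sum_j\lambda_j\langle a_j-a_j',x_j-x_j'\rangle$ on the right. Every term of this sum is nonnegative, so the claim follows.

**Step 3: We define $f$ and show that it dominates $A$.** Let $\sigma$ be the product measure on $\mathbb B^{\mathbb N}$ whose factors have one fixed smooth probability density supported in $\mathbb B$. For $\theta=(\theta_j)_{j\ge1}$ put

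$$X(x,\theta)=\big(x,X_1(x,\theta_1),X_2(x,\theta_2),\dots\big),$$

$$f_\theta(x)=F(X(x,\theta))+3L|x|^2,\qquad f(x)=\int f_\theta(x)\,d\sigma(\theta). \tag{3.3}$$

The integrand is continuous in $\theta$. It suffices to prove that each $f_\theta$ is convex and dominates $A$.

Fix $x$, $v$ and $\theta$, and write $Y(t)=X(x+tv,\theta)$ and $\kappa=3L|v|^2$. By (b),

$$\|Y(t')-Y(t)-(t'-t)\dot Y(t)\|\le3|v|^2(t'-t)^2. \tag{3.4}$$

Choose $P(t)\in\partial F(Y(t))$ and put $s(t)=\langle P(t),\dot Y(t)\rangle$. As $F$ is $L$-Lipschitz, (3.4) gives

$$F(Y(t'))\ge F(Y(t))+s(t)(t'-t)-\kappa(t'-t)^2 .$$

Thus $F(Y(t))+\kappa t^2$ is convex, with subgradient $s(t)+2\kappa t$. It differs from $f_\theta(x+tv)$ by an affine function, so $f_\theta$ is convex.

Suppose now that $x,x+v\in C$ and $a_0(t)\in A(x+tv)$ for $t\in[0,1]$. By (a), $a_0(t)$ extends to a sequence $a(t)$ for which $(Y(t),a(t))$ is compatible. Take $P(t)=P(Y(t),a(t))$. By (3.2) and (3.4),

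$$(s(t')-s(t))(t'-t)\ge\langle a_0(t')-a_0(t),v\rangle(t'-t)-2\kappa(t'-t)^2 .$$

Hence $s(t)+2\kappa t-\langle a_0(t),v\rangle$ is nondecreasing. Its primitive is convex, which is the required domination.

**Step 4: We show that $f$ is differentiable at each $x\notin\operatorname{Sing}(A)$.** By (c), each map $\theta_j\mapsto X_j(x,\theta_j)$ is an invertible affine map. A convex function on $\mathbb R^d$ is differentiable almost everywhere. So, by Fubini's theorem, for $\sigma$-almost every $\theta$ the function $F$ is differentiable at $X=X(x,\theta)$ with respect to each single variable $x_j$, $j\ge1$.

Fix such a $\theta$ and put

$$\nu(V)=F'(X;V)+F'(X;-V).$$

This is a seminorm, and $\nu\le2\mathcal N$ by (3.1). Let $[v]_j$ denote the sequence with $v$ in place $j$ and zeros elsewhere. We know that $\nu([v]_j)=0$ for $j\ge1$. Therefore

$$\nu([v]_0)=\nu\big([v]_0-[v/\lambda_j]_j\big)\le2r_j|v|\to0\quad\text{as }j\to\infty .$$

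Finitely supported sequences are dense in $\mathbb X$, so $\nu=0$.

Since $F$ is Lipschitz, it follows that $f_\theta'(x;v)+f_\theta'(x;-v)=0$ for all $v$. By dominated convergence the same holds for $f$. Hence the convex function $f$ is differentiable at $x$.

**Step 5: We prove the Hölder estimate.** Here $\delta_j=2^{-j}$ and $r_j\le cj^22^{-\alpha j}$ for $j\ge1$. The letter $c$ denotes constants independent of $j$ and of the points considered. Put

$$\tilde F(X)=\int F\big(X+(0,\delta_1\theta_1,\delta_2\theta_2,\dots)\big)\,d\sigma(\theta),\qquad V(x)=\big(x,(1-\delta_1)x,(1-\delta_2)x,\dots\big).$$

Then $f(x)=\tilde F(V(x))+3L|x|^2$. The function $\tilde F$ is convex, satisfies (3.1), and is smooth in any finite number of the variables $x_1,x_2,\dots$.

Fix a unit vector $e$, and let $\partial_j$ denote differentiation in the direction $[e/\lambda_j]_j$. By (3.1), almost everywhere on each corresponding finite-dimensional section,

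$$|\partial_1F|\le r_0+r_1,\qquad|(\partial_j-\partial_{j-1})F|\le r_j+r_{j-1}\quad(j\ge2).$$

In $\tilde F$, a further derivative $\partial_i$ can be placed on the $i$-th density, at the cost of a factor $c/(\lambda_i\delta_i)$. Thus $\partial_1^2\tilde F\le c$ and

$$|\partial_j^2\tilde F-\partial_{j-1}^2\tilde F|=|(\partial_j+\partial_{j-1})(\partial_j-\partial_{j-1})\tilde F|\le cj^42^{(1-\alpha)j}.$$

Summing, and using $\alpha<1$, we get

$$0\le\partial_i^2\tilde F\le cj^42^{(1-\alpha)j}\quad\text{for }1\le i\le j. \tag{3.5}$$

Let $v=|v|e$ with $2^{-j-1}<|v|\le2^{-j}$, $j\ge1$, and write $V=V(v)=(v_i)$. Define

$$W=\sum_{1\le i<j}[v_i]_i+\Big[\frac1{\lambda_j}\Big(v_0+\sum_{i\ge j}\lambda_iv_i\Big)\Big]_j .$$

The weighted sums of $V$ and $W$ coincide. Hence

$$\mathcal N(V-W)\le6|v|\sup_{i\ge j}r_i\le cj^22^{-\alpha j}|v|.$$

Differentiation in the direction $W$ is $|v|\sum_{i=1}^jc_i\partial_i$, with $c_i\ge0$ and $\sum_ic_i\le3$. The Hessian of $\tilde F$ in $x_1,\dots,x_j$ is positive semidefinite. So (3.5) bounds the second derivative of $\tilde F$ in the direction $W$ by $cj^42^{(1-\alpha)j}|v|^2$. Together with (3.1), this gives, for every $\beta<\alpha$,

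$$D_f(x+v,x)\le f(x+v)+f(x-v)-2f(x)\le cj^42^{-\alpha j}|v|\le c_\beta|v|^{1+\beta}.$$

Finally, if $|v'|=|v|\le1/4$, then convexity gives

$$\langle\nabla f(x+v)-\nabla f(x),v'\rangle\le D_f(x+v+v',x)\le c_\beta(2|v|)^{1+\beta}.$$

Hence $\nabla f$ is locally $\beta$-Hölder.

**Step 6: We remove the compactness assumption.** We glue local solutions, in the spirit of Hartman [22]. Exhaust $U$ by compact convex sets $U_k\subset\operatorname{int}U_{k+1}$, $k\ge0$, where $U_0\cap C$ contains a ball. For $k\ge1$, let $f_k:\mathbb R^d\to\mathbb R$ be given by Steps 1–5 for $C\cap U_{k+2}$, and let $m_k=\max_{U_{k+2}}|f_k|$.

Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,0]$ and $\Theta'=1$ on $[1,\infty)$. Put

$$G_k=\Theta\big(f_k-m_k+t_k\operatorname{dist}(\cdot,U_{k-1})^2\big),$$

where $t_k$ is so large that the argument exceeds $1$ on $U_{k+2}\setminus U_k$. Then $G_k$ is convex and vanishes on $U_{k-1}$. On $\operatorname{int}U_{k+2}\setminus U_k$, it agrees with $f_k$ plus a convex function.

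The sum $f=f_1+\sum_kG_k$ is locally finite on $U$, so it inherits the differentiability and Hölder properties. The open sets $\operatorname{int}U_3$ and $\operatorname{int}U_{k+2}\setminus U_k$ cover $U$. Convexity along a segment is a local property, so $f$ dominates $A$ on $C$. ∎

For single-valued mappings, we obtain the result announced in the title.

**Corollary 3.2.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $\psi:C\to\mathbb R^d$ be continuous and monotone. Then there is a strongly convex $C^1$ function $f:\mathbb R^d\to\mathbb R$, in particular an admissible Legendre function, such that*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\langle\psi(x)-\psi(y),x-y\rangle+|x-y|^2,\quad\forall x,y\in C.$$

*If $\psi$ is locally $\alpha$-Hölder, $0<\alpha<1$, then $\nabla f$ can be taken locally $\beta$-Hölder for all $\beta<\alpha$.*

*Proof.* We may assume that $0\in C$ and $C\ne\{0\}$. Let $\Pi$ be the orthogonal projection onto the span of $C$. Theorem 3.1, applied in this span to $\Pi\psi$, gives a differentiable convex function $f_0$, which is necessarily $C^1$. Take $f(x)=f_0(\Pi x)+|x|^2/2$. ∎

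For maximal monotone operators, the singular set is reproduced exactly.

**Corollary 3.3.** *Let $A$ be maximal monotone on $\mathbb R^d$, with $U=\operatorname{int}\operatorname{dom}A\ne\emptyset$. There are a convex function $f:U\to\mathbb R$ and a monotone operator $A'$ such that, on $U$, we have $\partial f=A+A'$ and $\operatorname{Sing}(\partial f)=\operatorname{Sing}(A)$.*

*Proof.* Apply Theorem 3.1 with $C=U$. If $x\in\operatorname{Sing}(A)\cap U$, then the integrand in Definition 2.1 jumps at $x$ along some line, so $f$ has a corner there. Hence the singular sets coincide, and their complement $U'$ in $U$ is dense.

By domination, $\nabla f-A$ is monotone on $U'$. Let $A'$ be a maximal monotone extension of it. The domain of $A'$ is nearly convex, so it contains $U$. On $U$, both $\partial f$ and $A+A'$ are monotone and locally bounded, have closed graphs and nonempty convex values, and extend $\nabla f|_{U'}$.

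Let $M$ be either of these two operators, and let $p\notin Mx$. Choose $v$ with $\langle p,v\rangle>\max_{q\in Mx}\langle q,v\rangle$. Take $y_k=x+t_kv_k\in U'$ with $t_k\downarrow0$ and $v_k\to v$. All cluster points of $\nabla f(y_k)$ lie in $Mx$, so $\langle\nabla f(y_k)-p,y_k-x\rangle<0$ for large $k$. Thus $p$ is not a value of the other operator at $x$ either. ∎

The next consequence should be compared with the example of [15].

**Corollary 3.4.** *A function $k\in C^1(\mathbb R^d)$ is a difference of two convex $C^1$ functions if and only if $\nabla k$ is a difference of two continuous monotone mappings.*

*Proof.* Let $\nabla k=\psi_1-\psi_2$, and choose $f$ for $\psi_2$ by Corollary 3.2. Then $\nabla(k+f)=\psi_1+(\nabla f-\psi_2)$ is monotone, so $k+f$ is convex. The converse is clear. ∎

We return to problem (1.1). Let $f$ and $h$ be admissible. The function $f$ is used for the explicit step, and $h$ for the mapping $T$ and the projection. Put $B=\nabla f-\psi$ and $\Omega=F(T)\cap GMEP(g,\phi,\psi)$. Using the separating half-space of [9, 10], we replace (1.3) by

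$$\begin{cases}x_1=u\in C,\quad Z_0=C,\\ y_n=Res^f_{g,\phi,\psi}(x_n),\\ H_n=\{z:\langle Bx_n-By_n,z-y_n\rangle\le0\},\\ Y_n=\{z:D_h(z,T^ix_n)\le D_h(z,x_n)+\xi_n\ \text{ for }i=n,n+1\},\\ Z_n=Z_{n-1}\cap H_n\cap Y_n,\\ x_{n+1}=proj^h_{Z_n}(u),\end{cases} \tag{3.6}$$

where $\xi_n=\max_{i=n,n+1}\big(v_i\sup_{p\in\Omega}\zeta(D_h(p,x_n))+\mu_i\big)$.

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Let $\psi:C\to E^*$ be continuous and monotone, and let $f,h$ be admissible. The following are equivalent.*

1. *$\nabla f-\psi$ is strictly monotone on $C$.*
2. *The sequence (3.6) converges strongly to $proj^h_\Omega(u)$ for every $u\in C$, whenever $g$ satisfies (C1)–(C4), $\phi:C\to\mathbb R$ is convex and lower semicontinuous, $T:C\to C$ is closed and Bregman totally quasi-asymptotically nonexpansive with respect to $h$, and $\Omega$ is nonempty and bounded.*

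*Proof.* In Steps 1–3 we assume (1).

**Step 1: We show that $\Omega\subset Z_n$.** Let $p\in\Omega$. Add (1.1) for $p$, tested at $y_n$, to (1.2) for $y_n$, tested at $p$. By (C2),

$$\langle\nabla f(y_n)-\psi(p)-Bx_n,p-y_n\rangle\ge0 .$$

Since $\psi$ is monotone, we may replace $\psi(p)$ by $\psi(y_n)$. Hence $p\in H_n$. Also $p\in Y_n$, by the choice of $\xi_n$. All the constraints are affine in $z$. So $Z_n$ is closed, convex and contains $\Omega$, and the sequence is well defined.

**Step 2: We show that $\{x_n\}$ converges.** For $m\ge n$ and $p\in\Omega$, Lemma 2.3 gives

$$D_h(x_m,x_n)\le D_h(x_m,u)-D_h(x_n,u),\qquad D_h(x_n,u)\le D_h(p,u).$$

Thus $\{D_h(x_n,u)\}$ converges, and $\{x_n\}$ is a bounded Cauchy sequence. Its limit $x^*$ lies in $Z=\bigcap_nZ_n$ and is the unique minimizer of $D_h(\cdot,u)$ over $Z$. Since $\Omega\subset Z$, it remains to prove that $x^*\in\Omega$.

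**Step 3: We show that $x^*\in\Omega$.** As $\Omega$ and $\{x_n\}$ are bounded, $\xi_n\to0$. Since $x^*\in Y_n$, Lemma 2.3 gives $T^nx_n\to x^*$ and $T(T^nx_n)\to x^*$. The mapping $T$ is closed, so $Tx^*=x^*$.

Let $y^*=Res^f_{g,\phi,\psi}(x^*)$. Adding the inequalities (1.2) for $y_n$ and $y^*$, we get

$$D_f(y_n,y^*)\le\langle\nabla f(y_n)-\nabla f(y^*),y_n-y^*\rangle\le\|Bx_n-Bx^*\|\,\|y_n-y^*\|.$$

The growth condition on $f$ makes $\{y_n\}$ bounded. Hence $D_f(y_n,y^*)\to0$ and $y_n\to y^*$. Passing to the limit in $x^*\in H_n$ gives $\langle Bx^*-By^*,x^*-y^*\rangle\le0$. By (1), $y^*=x^*$, and then (1.2) becomes (1.1).

**Step 4: We show that (2) implies (1).** Suppose that $x\ne y$ in $C$ satisfy $\langle Bx-By,x-y\rangle\le0$. Take $T=I$, $v_n=\mu_n=0$, $g=0$ and

$$\phi(z)=\langle b,z\rangle+m\|z-y\|,\qquad b=Bx-\nabla f(y),\quad m>\|b+\psi(y)\|.$$

Then $Res^f_{g,\phi,\psi}(x)=y$, and $y$ solves (1.1). Any solution $p$ satisfies

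$$m\|p-y\|\le\langle b+\psi(p),y-p\rangle\le\langle b+\psi(y),y-p\rangle,$$

so $\Omega=\{y\}$. If $u=x$, then by induction $x\in Z_n$ and $x_n=x$ for all $n$. Hence (2) fails. ∎

Combining this with Corollary 3.2 answers the question of the Introduction in finite dimensions.

**Corollary 3.6.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $\psi:C\to\mathbb R^d$ be continuous and monotone. There is an admissible Legendre function $f$, depending only on $C$ and $\psi$, such that (3.6) converges to $proj^h_\Omega(u)$ for every admissible $h$ and all $g,\phi,T,u$ as in Theorem 3.5(2).*

## 4. Examples

In this section we show why the sets $Y_n$ of (1.3) must be changed and why $f$ must be differentiable. We then give an explicit pair $(\psi,f)$ and prove that the Hölder exponents in Theorem 3.1 are sharp.

**Example 4.1.** Let $E=C=\mathbb R^2$, $T=I$, $\xi_n=0$, $g=\phi=0$ and $\psi(t,s)=(-s,t)$. Then $\Omega=\{0\}$. Let $f$ be any admissible function, and let $x_1\ne0$. In (1.3) we have $\nabla f(u_1)=\nabla f(x_1)-\psi(x_1)$. The conjugate $f^*$ is strictly convex, so

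$$D_f(0,u_1)-D_f(0,x_1)=f^*(\nabla f(u_1))-f^*(\nabla f(x_1))>-\langle\psi(x_1),x_1\rangle=0 .$$

Thus the closed set $Y_1$ does not contain $0$, and (1.3) cannot converge to the solution. Consequently, [5, Lemma 2.17(4) and Theorem 3.1] do not hold for every continuous monotone $\psi$ when the resolvent is given by (1.2).

**Example 4.2.** Let $E=C=\mathbb R$, $T=I$, $g=0$, $\psi=0$ and $\phi(z)=\frac12(z-\frac12)^2$. For $f(z)=|z|+z^2$, the operator $\partial f-\psi$ is strongly monotone. However, the step from $x_1=0$ with the subgradient $0$ returns the minimizer of $\phi+f$, which is again $0$. A half-space whose boundary passes through $y_1=0$ does not remove $x_1$. So the iteration can remain at $0$, although the solution is $\frac12$.

**Example 4.3.** Let

$$\psi(t,s)=\big(t+\operatorname{sgn}(s)|s|^{3/4},\ \operatorname{sgn}(s)|s|^{1/2}\big),\qquad f(t,s)=t^2+\tfrac43|s|^{3/2}.$$

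For $s\ne0$, the symmetric parts of the Jacobians of $\psi$ and of $\nabla f-\psi$ have diagonal entries $1$ and $\frac12|s|^{-1/2}$, and off-diagonal entries $\pm\frac38|s|^{-1/4}$. Both mappings are therefore strictly monotone, and Theorem 3.5 applies. The mapping $\psi$ is not a gradient, and it is smooth relative to no quadratic function.

**Proposition 4.4.** *For every $\alpha\in(0,1)$ there is a monotone $\alpha$-Hölder mapping $\psi:\mathbb R^2\to\mathbb R^2$ with the following property. If $f\in C^1(\mathbb R^2)$ and $\nabla f-\psi$ is monotone on $[-1,1]^2$, then $\nabla f$ is not $\alpha$-Hölder on $[-1,1]^2$.*

The same follows for $d>2$, by considering $(\psi(x_1,x_2),0,\dots,0)$.

*Proof.* **Step 1: We construct a family $\psi_R$.** Let $R\ge4$ be an integer, and choose an integer $N\ge4$ with $N^{1-\alpha}\ge R^\alpha$. For $0\le j\le J:=R^2$ put

$$\ell_j=(NR)^{-j},\qquad m_j=N^{-j},\qquad e_j=m_j\ell_j,\qquad\eta_j=e_j^{1/(1+\alpha)}.$$

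Then $\eta_j\le\ell_j$, $m_j\le\eta_j^\alpha\le\ell_j^\alpha$ and $\eta_{j+1}\le\eta_j/8$.

The interval of generation $0$ is $[-1,1]$. Divide each interval of generation $j-1$ into $N$ equal cells $[z-R\ell_j,z+R\ell_j]$, and call the intervals $[z-\ell_j,z+\ell_j]$ those of generation $j$. Let $G$ be the distribution function of the uniform probability measure on the intervals of generation $J$.

An interval of length $l\in[2\ell_j,2\ell_{j-1}]$ has measure at most $2m_j+m_{j-1}l/(2\ell_{j-1})\le3l^\alpha$. The bound $3l^\alpha$ is clear for $l\le2\ell_J$ and for $l\ge2$. So $G$ is $\alpha$-Hölder with constant $3$.

For $1\le j\le J$, let $k_j$ vanish outside the cells of generation $j$. On the cell with center $z$, let it be odd about $z$, with

$$k_j(s)=\begin{cases}-(1-\frac1R)(G(s)-G(z)),&0\le s-z\le\ell_j,\\[2pt] -\dfrac{e_j}2\Big(\dfrac1{s-z}-\dfrac1{R\ell_j}\Big),&\ell_j\le s-z\le R\ell_j.\end{cases}$$

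This function is continuous, and $|k_j|\le m_j$. Put $P_j(s)=\int_{z-\ell_j}^sk_j$ on the intervals of generation $j$, and $P_j=0$ elsewhere. Then $P_j$ is $m_j$-Lipschitz and $|P_j|\le e_j$.

Let $\omega$ be the square of a smooth function supported in $[\frac12,2]$, with $0\le\omega\le1$ and $\omega(1)=1$. The functions $\omega_j(t)=\omega(|t|/\eta_j)$ have disjoint supports. Define

$$\psi_R(t,s)=\Big(c_1\operatorname{sgn}(t)|t|^\alpha-\sum_{j=1}^J\omega_j'(t)P_j(s),\ \ G(s)+\sum_{j=1}^J\omega_j(t)k_j(s)\Big).$$

The constant $c_1$, and the constants $c$ below, depend only on $\alpha$ and $\omega$.

**Step 2: We show that the mappings $\psi_R$ are uniformly Hölder and monotone.** The function $\omega_j'P_j$ is bounded by $c\eta_j^\alpha$ and is $c\eta_j^{\alpha-1}$-Lipschitz. The same holds for $\omega_jk_j$ in the variable $t$. The functions $k_j$ are uniformly $\alpha$-Hölder: this follows from the estimate for $G$, from $|k_j|\le\ell_j^\alpha$, and from $|k_j'|\le\ell_j^{\alpha-1}$ outside the intervals of generation $j$. Since the supports are disjoint, $\psi_R$ is $\alpha$-Hölder with a constant independent of $R$.

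On the support of $\omega_j$, the symmetric part of $D\psi_R$ has entries

$$S_{11}=c_1\alpha|t|^{\alpha-1}-\omega_j''P_j,\qquad S_{12}=\tfrac12\omega_j'(k_j-P_j'),\qquad S_{22}=G'+\omega_jk_j'.$$

Here $S_{11}\ge(c_1\alpha2^{\alpha-1}-c)\eta_j^{\alpha-1}$ and $S_{22}\ge0$. The entry $S_{12}$ vanishes unless $\ell_j<|s-z|<R\ell_j$ for some center $z$ of generation $j$. In that region, $P_j'=G'=0$ and $k_j^2\le\frac12e_jk_j'$. Also $(\omega_j')^2\le c\,\omega_j/\eta_j^2$. Hence $S_{12}^2\le c\eta_j^{\alpha-1}S_{22}$.

For large $c_1$, the matrix is therefore positive semidefinite. Outside the supports of the $\omega_j$, it is diagonal and nonnegative. As $\psi_R$ is continuous and belongs to $W^{1,1}_{loc}$, it is monotone.

**Step 3: We bound the Hölder constant of $\nabla f$ from below.** Suppose that $\nabla f-\psi_R$ is monotone on $[-1,1]^2$, and that $\nabla f$ has $\alpha$-Hölder constant $M$ there. Then $f$ is convex on the square. We claim that

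$$M\ge\min\big\{R,\ \tfrac14(\log(R/2)-3)\big\}. \tag{4.1}$$

Assume that $M\le\frac14(\log(R/2)-3)$. For a center $z$ of generation $j\ge1$, let $[a,b]=[z+\ell_j,z+R\ell_j]$, and put

$$\Gamma(\varphi)=\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)=\int_a^b\min\{s-a,b-s\}\,d\varphi'(s).$$

The functions $\partial_sf(\pm\eta_j,\cdot)-k_j$ are nondecreasing. Hence

$$\Gamma(f(\pm\eta_j,\cdot))\ge\int_a^{(a+b)/2}\frac{e_j(s-a)}{2(s-z)^2}\,ds\ge\frac{e_j}2\big(\log(R/2)-1\big).$$

On the other hand,

$$0\le\tfrac12\big(f(\eta_j,s)+f(-\eta_j,s)\big)-f(0,s)\le M\eta_j^{1+\alpha}=Me_j .$$

It follows that $\Gamma(f(0,\cdot))\ge\frac{e_j}2(\log(R/2)-1)-2Me_j\ge e_j$. So $\partial_sf(0,\cdot)$ increases by at least $2m_j/R$ on $[a,b]$.

There are $N^j=1/m_j$ such intervals for each $j=1,\dots,J$, and all of them have disjoint interiors. The total increase on $[-1,1]$ is thus at least $2J/R=2R$. It is also at most $2M$. This proves (4.1).

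**Step 4: We sum the examples.** Choose $R_n$ so that the right side of (4.1) is at least $4^n$, and put $\psi=\sum_{n\ge1}2^{-n}\psi_{R_n}$. Since $|\psi_R(0)|\le1$, this is a well-defined monotone $\alpha$-Hölder mapping. If $\nabla f-\psi$ is monotone on the square, then so is $2^n\nabla f-\psi_{R_n}$ for each $n$. By (4.1), an $\alpha$-Hölder constant of $\nabla f$ would be at least $2^n$ for every $n$, which is impossible. ∎
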